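\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mml}{\ensuremath{\mu\mathsf{GML}}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bools}{\mathbb{B}}
\newcommand{\props}{\mathbb{P}}
\newcommand{\pow}[1]{\mathcal{P}(#1)}
\newcommand{\sem}[2]{\llbracket #1 \rrbracket_{#2}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\concat}{\mathbin{|}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\bit}[1]{\mathit{#1}}
\newcommand{\init}{\textsc{In}}
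\newcommand{\hlt}{\textsc{Hlt}}
\newcommand{\readout}{\textsc{Out}}

\title{Halting Recurrent GNNs and the Graded $\mu$-Calculus:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A recurrent graph neural network (GNN) applies one message-passing layer to a
  graph over and over. Bollen, Van den Bussche, Vansummeren and Virtema showed
  that such networks, stopped once all nodes raise a halting bit, express every
  node classifier of the graded modal $\mu$-calculus without being told the
  size of the graph. We give a short, self-contained proof of their theorem. We
  evaluate a formula by a single update rule, scheduled by an odometer that
  ignores the graph, and establish correctness through a one-equation
  invariant. One bit per node records whether the odometer has moved on too
  early. Each step of this algorithm is one round of a GNN with sum aggregation
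  and ReLU activations. The network has integer weights and halts after a
  number of rounds polynomial in the size of the graph.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A graph neural network (GNN) keeps a vector of numbers at each node of a graph.
In each round, a node passes its own vector and the sum of its neighbours'
vectors through a feedforward network. Reading off one bit per node at the end
gives a \emph{node classifier}, and modal logics are the usual yardstick for the
classifiers so obtained. A fixed number of rounds suffices for any formula of
graded modal logic \citep{barcelo}. Its extension with fixpoints, the
\emph{graded $\mu$-calculus} \mml{} \citep{ksv}, calls for \emph{recurrent}
GNNs, where the number of rounds depends on the input.

\citet{bollen} let a recurrent GNN stop in the first round in which all nodes
signal that they are done. They proved that every \mml{} sentence is expressed
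by such a network, one that stops on all finite graphs and uses only sum
aggregation and ReLU activations. The proof has two obstacles to overcome.
First, an outer fixpoint iteration should advance only after the inner ones have
converged, but a node can neither observe convergence nor wait for it by
counting up to the size of the graph, which it does not know. Second, a ReLU
network is Lipschitz continuous, so it cannot make an ordinary counter of
unbounded range wrap around to zero.

Bollen et al.\ meet the first obstacle by iterating each fixpoint $k$ times, for
larger and larger $k$, until the halting condition confirms that $k$ was large
enough. To carry this out they develop an approximate semantics, two notions of
stability, and a \emph{counting algorithm} with eight-component configurations
and three types of transitions. For the second obstacle they add a further
transition system, which suspends the first while counters are drained. The full
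argument takes more than twenty auxiliary statements.

We keep their idea of an increasing bound $k$ and replace the rest, using three
observations.
\begin{enumerate}
  \item \emph{All subformulae can be treated alike.} A subformula that is not a
  fixpoint formula still denotes the fixpoint of a constant map. We therefore
  iterate every subformula, and whenever we update one we reset everything of
  smaller height. The schedule is then plain counting in base $k+1$. No record
  of valid results or of dependencies is kept, and no progress argument is
  needed.
  \item \emph{Failed attempts need no analysis.} Just before a value is reset,
  each node checks that updating it would have changed nothing. If any check
  fails, the attempt with bound $k$ is void, and it does not matter what it
  computes. If none fails, every completed iteration is exact. So the standard
  semantics suffices, and stability tracking shrinks to one bit per node.
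  \item \emph{An hourglass is reset by turning it over.} We store a digit
  $c \leq k$ as the two numbers $c$ and $k-c$, with a bit that says which is
  which. Passing from $c=k$ to $c=0$ only flips this bit, so the network never
  has to pause.
\end{enumerate}
What remains is one proposition about fixpoints and one lemma about ReLU
networks.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:prelim}
and~\ref{sec:gnns} recall the logic and the network model.
Section~\ref{sec:main} contains the proof, and Section~\ref{sec:conclusion}
closes with some remarks on the construction.

\section{Related work}
\label{sec:related}

The model, the theorem, and the use of global halting to certify an iteration
bound are all due to \citet{bollen}. Our invariant~\eqref{eq:inv} is a relative
of the soundness condition on their configurations, stated for exact rather than
approximate semantics. We use none of their lemmas. The theorem is recorded in
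the survey of \citet[Theorem~38]{survey}, and we know of no earlier proof other
than the original one.

\citet{converging} take the theorem as given and deduce that, on undirected
graphs, \mml{} is also expressed by GNNs whose feature vectors converge.
\citet{bonet} translates Boolean combinations of reachability and safety
properties into converging GNNs without counters or a halting signal; this
fragment has no fixpoint alternation. \citet{pflueger} and \citet{ahvonen} relate
recurrent GNNs to recursive modal logics under acceptance conditions that do not
tell when a computation is over. \citet{rosenbluth} prove a general completeness
theorem for recurrent GNNs that receive the size of the graph as input.

Several of our ingredients are classical. Restarting the inner iterations
whenever an outer one advances is the naive way to evaluate nested fixpoints;
\citet{bruse} study it, with a vector of iteration counters, for parity games.
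Keeping one boolean feature per subformula goes back to \citet{barcelo}.
Reversing a digit instead of resetting it is the idea behind reflected
mixed-radix Gray codes \citep[Section~7.2.1.1]{knuth}. Threshold tests followed
by a lookup table are a standard way to run counters in a ReLU network; see, for
example, \citet{merrill}.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation.}
Let $\nats=\{0,1,\dots\}$ and $\bools=\{0,1\}$. We write $[P]\in\bools$ for the
truth value of a statement $P$, $\pow{A}$ for the powerset of $A$, $F^k$ for the
$k$-fold iterate of a map $F$, and $\vx\concat\vy$ for the concatenation of two
vectors.

\medskip\noindent\textbf{Graphs.}
Fix a finite set $\props$ of proposition symbols. A \emph{graph} $G=(N,E,g)$
consists of a finite set $N$ of nodes, directed edges $E\subseteq N\times N$,
and a labeling $g\colon N\to\pow{\props}$. The set of out-neighbours of $n$ is
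$E(n)$. A \emph{node classifier} selects a set of nodes in each graph.

\medskip\noindent\textbf{Graded modal $\mu$-calculus.}
With $p\in\props$, variables $X$, and integers $j\geq 1$, the formulae of \mml{}
are given by
\[
  \alpha ::= p \mid \neg p \mid X \mid \alpha\land\alpha \mid \alpha\lor\alpha
  \mid \Diamond_j\alpha \mid \Box_j\alpha \mid \mu X.\alpha \mid \nu X.\alpha .
\]
We let $\pi$ stand for either $\mu$ or $\nu$. Given a graph $G$ and a
\emph{valuation} $V$, which maps variables to sets of nodes, a formula denotes a
set of nodes:
\begin{align*}
  \sem{p}{V} &= \{n : p\in g(n)\}, &
  \sem{\neg p}{V} &= \{n : p\notin g(n)\},\\
  \sem{\beta\land\gamma}{V} &= \sem{\beta}{V}\cap\sem{\gamma}{V}, &
  \sem{\beta\lor\gamma}{V} &= \sem{\beta}{V}\cup\sem{\gamma}{V},\\
  \sem{\Diamond_j\beta}{V} &= \{n : |E(n)\cap\sem{\beta}{V}|\geq j\}, &
  \sem{\Box_j\beta}{V} &= \{n : |E(n)\setminus\sem{\beta}{V}|<j\}.
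\end{align*}
Further, $\sem{X}{V}=V(X)$, and $\sem{\mu X.\beta}{V}$ and
$\sem{\nu X.\beta}{V}$ are the least and the greatest fixpoint of the monotone
map $A\mapsto\sem{\beta}{V[X\mapsto A]}$. Only the values of $V$ on free
variables matter. A \emph{sentence} $\varphi$ has no free variables, and so
defines a node classifier $G\mapsto\sem{\varphi}{}$. By renaming, we may assume
that no variable is bound twice in a sentence.

We need one textbook fact about fixpoints.

\begin{fact}
  \label{fact:iteration}
  Let $F\colon\pow{N}\to\pow{N}$ be monotone. If $F^k(\emptyset)$ is a fixpoint
  of $F$, then it is the least one, and it is a fixpoint whenever $k\geq|N|$.
  The same holds for $F^k(N)$ and the greatest fixpoint.
\end{fact}
\begin{proof}
  By monotonicity, the sets $F^k(\emptyset)$ form an increasing chain contained
  in every fixpoint. The chain grows at most $|N|$ times, and is constant once
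  it fails to grow. The other case is dual.
\end{proof}

\section{Halting recurrent graph neural networks}
\label{sec:gnns}

We recall the model of \citet{bollen}, in the restricted form that they call
simple. A \emph{ReLU feedforward neural network} (RFNN) is a composition
$A_m\circ\relu\circ\dots\circ\relu\circ A_1$, where the $A_i$ are affine maps
and $\relu(z)=\max(0,z)$ is applied to each component.

\begin{definition}
  A \emph{simple recurrent GNN} of dimension $d$ consists of an initialisation
  function $\init\colon\pow{\props}\to\reals^d$, an RFNN
  $f\colon\reals^{2d}\to\reals^d$, and functions
  $\hlt,\readout\colon\reals^d\to\bools$, each of which tests whether one fixed
  component is positive. On a graph $G$ it computes the feature maps
  \[
    H_0(n)=\init(g(n)),\qquad
    H_{t+1}(n)=f\Bigl(H_t(n)\concat\sum_{m\in E(n)}H_t(m)\Bigr).
  \]
  It is \emph{halting} if on every graph there is a $t$ with $\hlt(H_t(n))=1$
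  for all nodes $n$. It then defines the node classifier that selects
  $\{n:\readout(H_t(n))=1\}$ for the least such $t$.
\end{definition}

\section{From $\mu$-calculus to halting recurrent GNNs}
\label{sec:main}

\begin{theorem}[\citealp{bollen}]
  \label{thm:main}
  For every \mml{} sentence $\varphi$ there is a simple halting recurrent GNN
  that defines the same node classifier.
\end{theorem}

Section~\ref{sec:odometer} gives an algorithm for evaluating $\varphi$ and
proves it correct. Section~\ref{sec:implementing} turns each of its steps into
one round of a GNN.

Fix $\varphi$. From now on $\alpha,\beta,\gamma$ range over its subformulae,
including $\varphi$ itself. The \emph{height} $\hgt(\alpha)$ is $1$ for $p$,
$\neg p$ and $X$, and otherwise one more than the largest height of a direct
subformula. Put $h=\hgt(\varphi)$. For each variable $X$ of $\varphi$, let
$\varphi_X$ be the subformula $\pi X.\beta$ that binds it.

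\subsection{The odometer algorithm}
\label{sec:odometer}

Fix a graph $G=(N,E,g)$. A \emph{configuration} consists of a bound $k\in\nats$,
digits $c_1,\dots,c_h\in\{0,\dots,k\}$, and a set $R(\alpha)\subseteq N$ for
each $\alpha$. Its \emph{level} $\ell$ is the least $i$ with $c_i<k$, or $h+1$
if there is none. Applying the outermost operator of $\alpha$ to the stored sets
gives a set $R^+(\alpha)$:
\begin{align*}
  R^+(p) &= \{n : p\in g(n)\}, &
  R^+(\neg p) &= \{n : p\notin g(n)\},\\
  R^+(\beta\land\gamma) &= R(\beta)\cap R(\gamma), &
  R^+(\beta\lor\gamma) &= R(\beta)\cup R(\gamma),\\
  R^+(\Diamond_j\beta) &= \{n : |E(n)\cap R(\beta)|\geq j\}, &
  R^+(\Box_j\beta) &= \{n : |E(n)\setminus R(\beta)|<j\},\\
  R^+(X) &= R(\varphi_X), &
  R^+(\pi X.\beta) &= R(\beta).
\end{align*}
Let $I_\alpha=N$ if $\alpha$ has the form $\nu X.\beta$, and
$I_\alpha=\emptyset$ otherwise.

\begin{definition}
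  The \emph{odometer algorithm} starts with $k=0$, all digits $0$, and
  $R(\alpha)=I_\alpha$ for all $\alpha$. In a configuration of level $\ell$ it
  sets, simultaneously for all $i$ and all $\alpha$ of height $i$,
  \begin{equation}
    \label{eq:step}
    \bigl(c_i,\,R(\alpha)\bigr) :=
    \begin{cases}
      \bigl(0,\,I_\alpha\bigr) & \text{if } i<\ell,\\
      \bigl(c_i+1,\,R^+(\alpha)\bigr) & \text{if } i=\ell,\\
      \bigl(c_i,\,R(\alpha)\bigr) & \text{if } i>\ell,
    \end{cases}
  \end{equation}
  and it increments $k$ if $\ell=h+1$. A node \emph{objects} to a configuration
  if, for some $\alpha$ of height below $\ell$, it lies in exactly one of
  $R(\alpha)$ and $R^+(\alpha)$.
\end{definition}

The configurations with bound $k$ that the algorithm visits form \emph{phase
$k$}. The digits count in base $k+1$, so this phase has $(k+1)^h$
configurations. In the first, all digits are $0$ and $R(\alpha)=I_\alpha$ for
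all $\alpha$. The last is the only one of level $h+1$.

\begin{proposition}
  \label{prop:correct}
  If no node objects during phase $k$, then $R(\varphi)=\sem{\varphi}{}$ in the
  last configuration of that phase. If $k\geq|N|$, then no node objects during
  phase $k$.
\end{proposition}
\begin{proof}
  A configuration determines the valuation $V(X)=R(\varphi_X)$, and with it the
  monotone maps
  \[
    F_\alpha(A)=
    \begin{cases}
      \sem{\beta}{V[X\mapsto A]} & \text{if } \alpha=\pi X.\beta,\\
      \sem{\alpha}{V} & \text{otherwise.}
    \end{cases}
  \]
  These have three properties.
  \begin{enumerate}
    \item[(a)] $\sem{\alpha}{V}$ is the greatest fixpoint of $F_\alpha$ if
    $\alpha=\nu X.\beta$, and the least one otherwise.
    \item[(b)] $F_\alpha$ depends only on the sets stored at heights above
    $\hgt(\alpha)$. Indeed, if $X$ is free in $\alpha$, then $\alpha$ is a
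    strict subformula of $\varphi_X$.
    \item[(c)] If $R(\beta)=\sem{\beta}{V}$ for all direct subformulae $\beta$
    of $\alpha$, then $R^+(\alpha)=F_\alpha(R(\alpha))$. Indeed, for
    $\alpha=\pi X.\beta$ both sides equal $\sem{\beta}{V}$, because
    $R(\alpha)=V(X)$. For all other $\alpha$, both sides equal
    $\sem{\alpha}{V}$.
  \end{enumerate}
  Now assume that no node objects during phase $k$, or that $k\geq|N|$. We show
  that every configuration of the phase satisfies the invariant
  \begin{equation}
    \label{eq:inv}
    R(\alpha)=F_\alpha^{\,c_{\hgt(\alpha)}}(I_\alpha)
    \qquad\text{for all }\alpha,
  \end{equation}
  and, as a consequence,
  \begin{equation}
    \label{eq:exact}
    R(\alpha)=R^+(\alpha)=\sem{\alpha}{V}
    \qquad\text{for all $\alpha$ of height below }\ell .
  \end{equation}
  This proves both claims: \eqref{eq:exact} rules out objections, and in the
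  last configuration it applies to $\alpha=\varphi$. The first configuration
  satisfies \eqref{eq:inv}, so two implications remain.

  \emph{If a configuration satisfies \eqref{eq:inv}, it satisfies
  \eqref{eq:exact}.} We use induction on $\hgt(\alpha)<\ell$. Digits below the
  level equal $k$, so $R(\alpha)=F_\alpha^k(I_\alpha)$. The induction hypothesis
  and (c) give $R^+(\alpha)=F_\alpha(R(\alpha))$. Now $R(\alpha)$ is a fixpoint
  of $F_\alpha$, either because no node objects, or by
  Fact~\ref{fact:iteration} because $k\geq|N|$. Hence $R^+(\alpha)=R(\alpha)$,
  and this set is $\sem{\alpha}{V}$ by Fact~\ref{fact:iteration} and (a).

  \emph{If a configuration satisfies \eqref{eq:inv} and \eqref{eq:exact}, the
  next one satisfies \eqref{eq:inv}.} For $\hgt(\alpha)<\ell$, the digit becomes
  $0$ and the set becomes $I_\alpha$, as required. For $\hgt(\alpha)\geq\ell$,
  the step leaves $F_\alpha$ unchanged by (b). If $\hgt(\alpha)>\ell$, the digit
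  and the set are unchanged as well. If $\hgt(\alpha)=\ell$, the digit grows by
  one and $R(\alpha)$ is replaced by $R^+(\alpha)$, which is
  $F_\alpha(R(\alpha))$ by \eqref{eq:exact} and (c).
\end{proof}

\subsection{Implementing the odometer algorithm in a recurrent GNN}
\label{sec:implementing}

An RFNN can carry out any update in which the change to the feature vector is
decided by finitely many integer comparisons.

\begin{lemma}
  \label{lem:table}
  Let $z_1,\dots,z_q\colon\reals^{2d}\to\reals$ be affine maps with integer
  coefficients, and let $\Delta\colon\bools^q\to\mathbb{Z}^d$ be arbitrary. There
  is an RFNN $f$ with integer weights such that, for all $\vx,\vy\in\nats^d$,
  \[
    f(\vx\concat\vy)=\vx+\Delta(\tau),
    \qquad\text{where }\tau_i=[z_i(\vx\concat\vy)>0].
  \]
\end{lemma}
\begin{proof}
  On integer inputs, $\tau_i=\relu(z_i)-\relu(z_i-1)$, which takes one hidden
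  layer. A second computes, for each $s\in\bools^q$,
  \[
    [\tau=s]=\relu\Bigl(1-\sum_{i:\,s_i=0}\tau_i-\sum_{i:\,s_i=1}(1-\tau_i)\Bigr).
  \]
  Both layers also pass on $\vx=\relu(\vx)$. The output is
  $\vx+\sum_s[\tau=s]\,\Delta(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  \emph{Features.} To represent a configuration, the vector of a node $n$ holds
  \begin{itemize}
    \item the bits $[p\in g(n)]$ for $p\in\props$, and a bit $\bit{one}=1$, none
    of which ever changes;
    \item a bit $r_\alpha=[n\in R(\alpha)]$ for each $\alpha$;
    \item for each digit $c_i$, an \emph{hourglass}: two natural numbers, its
    \emph{bulbs}, and a bit $u_i$ that says which of the two is the upper one.
    The upper bulb holds $k-c_i$ and the lower bulb holds $c_i$;
    \item three further bits $\bit{ok}$, $\bit{halt}$ and $\bit{out}$.
  \end{itemize}
  The function $\init$ writes the label bits, sets $\bit{one}$, $\bit{ok}$ and
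  all $r_{\nu X.\beta}$ to $1$, and sets everything else to $0$. This represents
  the starting configuration. The functions $\hlt$ and $\readout$ read
  $\bit{halt}$ and $\bit{out}$.

  \emph{Tests.} Let $\vx$ be the vector of $n$ and $\vy$ the sum of the vectors
  of its out-neighbours. We test each component of $\vx$ for being positive, and
  for the subformulae $\Diamond_j\beta$ and $\Box_j\beta$ we test, respectively,
  \[
    \vy(r_\beta)-j+1>0
    \qquad\text{and}\qquad
    j-\vy(\bit{one})+\vy(r_\beta)>0 .
  \]
  The outcomes determine all bits of $\vx$. They determine $\ell$, since $c_i<k$
  exactly when the upper bulb of hourglass $i$ is positive. As
  $\vy(r_\beta)=|E(n)\cap R(\beta)|$ and $\vy(\bit{one})=|E(n)|$, they also
  determine every $[n\in R^+(\alpha)]$, and hence whether $n$ objects.

  \emph{Update.} In one round, the node does the following.
  \begin{enumerate}
    \item It updates the bits $r_\alpha$ as in \eqref{eq:step}.
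    \item It flips $u_i$ for all $i<\ell$, which turns $c_i=k$ into $c_i=0$. If
    $\ell\leq h$, it then moves one unit from the upper to the lower bulb of
    hourglass $\ell$, which increments $c_\ell$. If $\ell=h+1$, it instead adds
    one unit to each bulb that is now an upper one, which increments $k$.
    \item With $b=\bit{ok}\land[n\text{ does not object}]$ and $e=[\ell=h+1]$,
    and with all right-hand sides evaluated before the round, it sets
    \[
      \bit{ok}:=b\lor e,\qquad \bit{halt}:=b\land e,\qquad \bit{out}:=r_\varphi .
    \]
  \end{enumerate}
  Every component stays in $\nats$ and changes by $-1$, $0$ or $1$, and the
  outcomes of the tests determine the change. Lemma~\ref{lem:table} therefore
  provides an RFNN $f$, depending only on $\varphi$, that performs this update.

  \emph{Correctness.} By induction on $t$, the map $H_t$ represents the
  configuration reached after $t$ steps, and $\bit{ok}$ is $1$ in $H_t(n)$ if and
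  only if $n$ has not objected to an earlier configuration of the current phase.
  So $\bit{halt}$ is $1$ at $n$ precisely when a phase has just ended in which
  $n$ never objected. On a nonempty graph, the network thus stops right after
  the first phase without objections. By Proposition~\ref{prop:correct} there is
  such a phase, with $k\leq|N|$, and after it the bits $\bit{out}$ mark exactly
  the nodes in $\sem{\varphi}{}$. On the empty graph the network stops at once,
  with the correct output. The number of rounds is at most
  $\sum_{k=0}^{|N|}(k+1)^h\leq(|N|+1)^{h+1}$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The construction keeps the guarantees that accompany the original theorem. It is
effective, it works on all finite directed graphs, and for fixed $\varphi$ the
network halts in polynomially many rounds. Until it halts, its features are
natural numbers of value at most $|N|+1$, and they change by at most one per
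round. The latter is the bounded-change condition that \citet{converging} need to
turn a simple halting GNN into a simple converging one on undirected graphs. With
$2\cdot\bit{halt}-1$ as the halting value, our network can replace the original
one in their argument.

In two places we chose brevity over economy. First, the table in
Lemma~\ref{lem:table} gives a network with only two hidden layers, but of width
exponential in the size of $\varphi$. Computing the update gate by gate, with
$\neg a=1-a$ and $a\land a'=\relu(a+a'-1)$, gives polynomial size instead.

Second, the exponent in the running time depends on the height of $\varphi$,
whereas the counting algorithm has counters for fixpoint subformulae only. This
too can be repaired. Let $\delta(\alpha)$ be the nesting depth of fixpoints in
$\alpha$. The proof uses only that heights increase strictly from subformula to
formula, so we may replace $\hgt(\alpha)$ by $(h+1)\delta(\alpha)$ for fixpoint
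formulae, and by $(h+1)\delta(\alpha)+\hgt(\alpha)$ for the others. A digit that
serves no fixpoint formula can then be given the fixed bound $1$, since a
constant map reaches its fixpoint in one step. Only $\delta(\varphi)$ digits
still count up to $k$, and for fixed $\varphi$ the network halts in
$O(|N|^{\delta(\varphi)+1})$ rounds.

\begin{thebibliography}{99}

\bibitem[Ahvonen et~al.(2024)]{ahvonen}
Ahvonen, V.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2024.
Logical characterizations of recurrent graph neural networks with reals and
floats. In \emph{NeurIPS 2024}. arXiv:2405.14606.

\bibitem[Barcel\'o et~al.(2020)]{barcelo}
Barcel\'o, P.; Kostylev, E.~V.; Monet, M.; P\'erez, J.; Reutter, J.; and Silva,
J.~P. 2020. The logical expressiveness of graph neural networks. In \emph{ICLR
2020}.

\bibitem[Bollen et~al.(2025)]{bollen}
Bollen, J.; Van den Bussche, J.; Vansummeren, S.; and Virtema, J. 2025.
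Halting recurrent GNNs and the graded $\mu$-calculus. In \emph{KR 2025},
175--184. Full version: arXiv:2505.11050.

\bibitem[Bollen and Vansummeren(2026)]{converging}
Bollen, J., and Vansummeren, S. 2026.
On halting vs converging in recurrent graph neural networks. arXiv:2604.25551.

\bibitem[Bonet(2026)]{bonet}
Bonet, B. 2026.
Recurrent graph neural networks with set-based aggregation. arXiv:2609.15932.

\bibitem[Bruse et~al.(2014)]{bruse}
Bruse, F.; Falk, M.; and Lange, M. 2014.
The fixpoint-iteration algorithm for parity games. In \emph{GandALF 2014}.
arXiv:1408.5961.

\bibitem[Knuth(2011)]{knuth}
Knuth, D.~E. 2011.
\emph{The Art of Computer Programming, Volume 4A}. Addison-Wesley.

\bibitem[Kupferman et~al.(2002)]{ksv}
Kupferman, O.; Sattler, U.; and Vardi, M.~Y. 2002.
The complexity of the graded $\mu$-calculus. In \emph{CADE-18}, 423--437.

\bibitem[Kuusisto and Lutz(2026)]{survey}
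Kuusisto, A., and Lutz, C. 2026.
Where modal logic meets machine learning: Graph neural networks.
arXiv:2612.02011.

\bibitem[Merrill et~al.(2026)]{merrill}
Merrill, W.; Jiang, H.; Li, Y.; Lin, A.; and Sabharwal, A. 2026.
Why are linear RNNs more parallelizable? arXiv:2603.03612.

\bibitem[Pflueger et~al.(2024)]{pflueger}
Pflueger, M.; Tena Cucala, D.; and Kostylev, E.~V. 2024.
Recurrent graph neural networks and their connections to bisimulation and logic.
In \emph{AAAI 2024}.

\bibitem[Rosenbluth and Grohe(2025)]{rosenbluth}
Rosenbluth, E., and Grohe, M. 2025.
Repetition makes perfect: Recurrent graph neural networks match message passing
limit. arXiv preprint.

\end{thebibliography}

\end{document}
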